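# Short Proofs of the Gaps Between Minimal Support Sets and Optimal Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision tree confined to the features of a minimal support set can be far from optimal. We give short proofs of this for instances with $2^k$ examples. For size, one construction gives the gap $\frac{2^{k+1}-1}{2k+3}$ with Boolean features and $\frac{2^{k+1}-1}{5}$ with integer features. Both values are optimal for $k\ge2$. For height, we obtain the gap $\frac{2^{k-1}+1}{k+1}$ with Boolean features. These results imply the previously stated height gap $\frac{k+1}{\log k+2}$ for every $k\ge1$. With integer features, they imply the previously stated size gap $\frac{2^{k+2}-1}{2k+5}$ for every $k\ne2$. We show that this size gap is false for $k=2$, and false for every $k\ge2$ if the features must be Boolean.

## 1 Introduction

How much is lost by first discarding redundant features and then building the best decision tree on the remaining ones? The manuscript [1] states that for every $k\ge1$ there are instances with $2^k$ examples on which every minimal support set loses a factor of at least

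$$\sigma_k=\frac{2^{k+2}-1}{2k+5}\ \text{ in size (its Theorem 4)},\qquad \eta_k=\frac{k+1}{\log k+2}\ \text{ in height (its Theorem 7)}.$$

We prove the height statement for every $k$, with Boolean features and an exponentially larger gap (Theorem 9).

The size statement needs a correction. Lemma 2 of [1] assigns $2^{k+2}-1$ nodes to the complete tree on $k$ Boolean features, which has only $2^{k+1}-1$. With the right count, the argument there yields $\frac{2^{k+1}-1}{2k+5}$. We improve this to the optimal Boolean value. We also prove the stated bound $\sigma_k$, using integer features, for every $k\neq2$ (Theorem 4). The case $k=2$ is false (Proposition 5).

Two choices make the proofs short. For size, our auxiliary feature reveals the sign of all examples but *one*. That exception makes every original feature indispensable, and a single path of tests isolates it. For height, we give each positive example its own feature. Neither construction needs a case analysis or an induction.

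**Earlier work.** We use the model of Ordyniak and Szeider [2]. Approximation by support sets is also studied by Eiben, Ordyniak, Paesani and Szeider [3]. The parity instance, and the idea of adding a feature that nearly reveals the sign, come from [1]. As we recall it, [3] contains a two-feature instance with alternating signs that is essentially the case $d=1$ below. We have not checked this against its text, and we claim no novelty for that case. Our instance for height is a restriction of the classical address function (see, e.g., [4, Example 7.9]). The lower bounds adapt the standard decision tree arguments for parity and OR. No proof below relies on a cited result.

## 2 Preliminaries

A *classification instance* (CI) $E$ is a finite set of examples, each positive or negative, with finitely many integer-valued features. It is *Boolean* if all values lie in $\{0,1\}$. A set of features is a *support set* if every positive example differs from every negative example on some feature of the set. We assume that a support set exists. *Minimal* refers to inclusion.

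A *decision tree* (DT) is a rooted binary tree whose inner nodes carry tests $f\le\lambda$, for a feature $f$ and an integer $\lambda$, and whose leaves carry signs. It is a DT *for* $E$ if the tests lead every example to a leaf of its own sign. Its *size* is its number of nodes, which is $2\ell-1$ if it has $\ell$ leaves. Its *height* is the largest number of nodes on a root-to-leaf path.

Let $dts(E)$ and $dth(E)$ be the least size and height of a DT for $E$. Let $dts(E,S)$ and $dth(E,S)$ be the same minima over DTs that use only features of $S$. The features used by a DT for $E$ form a support set. So if $S$ is a minimal support set, these DTs use all of $S$, as required in [1].

The *size gap* of $E$ is the minimum of $dts(E,S)/dts(E)$ over all minimal support sets $S$. The *height gap* is defined likewise. Both are at least $1$. Logarithms are to base $2$.

## 3 Approximation

Fix integers $m\ge2$ and $d\ge1$. The examples of the CI $E_{m,d}$ are the points $x\in\{0,\dots,m-1\}^d$, and $x$ is positive exactly when $x_1+\dots+x_d$ is even. The features are the coordinates $f_i(x)=x_i$, which form the set $S_d$, and

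$$g(x)=\begin{cases}1&\text{if $x$ is negative or $x$ is the origin,}\\ 0&\text{otherwise.}\end{cases}$$

### 3.1 For Size

**Lemma 1.** *The CI $E_{m,d}$ has exactly one minimal support set, namely $S_d$.*

**Proof.** The coordinates distinguish any two examples, so $S_d$ is a support set. The origin and the $i$-th unit vector have opposite signs and differ only on $f_i$. Hence every support set contains every $f_i$. ∎

**Lemma 2.** *A DT for $E_{m,d}$ that uses only $S_d$ has at least $m^d$ leaves.*

**Proof.** The examples reaching a leaf form a product of integer intervals. If such a product has more than one point, it contains two points at distance $1$, and these have opposite signs. So each leaf receives at most one example. ∎

Let $T_d$ be the following DT. It first tests $g$, and answers "positive" if $g=0$. Otherwise it tests $f_1,\dots,f_d$ in turn, and answers "negative" at the first nonzero value. If there is none, it answers "positive".

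**Lemma 3.** *$T_d$ is a DT for $E_{m,d}$ of size $2d+3$.*

**Proof.** The positive examples are exactly the origin and the examples with $g=0$. The tree has $d+1$ inner nodes, and hence $d+2$ leaves. ∎

**Theorem 4.** *For every $k\ge1$, each of the following holds for some CI with $2^k$ examples.*

1. *The CI is Boolean and has size gap at least $\frac{2^{k+1}-1}{2k+3}$.*
2. *The CI has two integer features and size gap at least $\frac{2^{k+1}-1}{5}$.*

*In particular, for every $k\ne2$ some CI with $2^k$ examples has size gap at least $\sigma_k$.*

**Proof.** By Lemmas 1–3, the size gap of $E_{m,d}$ is at least $\frac{2m^d-1}{2d+3}$. Take $E_{2,k}$ for (1) and $E_{2^k,1}$ for (2). For the last claim, $\sigma_1=1$, and for $k\ge3$ we have $\sigma_k\le\frac{2^{k+2}-1}{11}\le\frac{2^{k+1}-1}{5}$. ∎

Applying part (1) with $k+1$ in place of $k$ also gives the ratio $\sigma_k$ with Boolean features, for every $k\ge1$, on $2^{k+1}$ examples.

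The next proposition is not needed for the lower bounds. It shows that Theorem 4 cannot be improved.

**Proposition 5.** *Let $E$ have $2^k$ examples, where $k\ge2$. Its size gap is at most $\frac{2^{k+1}-1}{5}$, and at most $\frac{2^{k+1}-1}{2k+3}$ if $E$ is Boolean. In particular, the gap is smaller than $\sigma_k$ if $k=2$ or if $E$ is Boolean.*

**Proof.** Put $b_t=\frac{2^{t+1}-1}{2t+3}$. This sequence is strictly increasing, since each step more than doubles the numerator and less than doubles the denominator. Also $b_2=1$, so both claimed bounds are at least $1$.

Let $T$ be a smallest DT for $E$, and choose a minimal support set $S$ among its features. If $T$ uses only $S$, the gap is $1$. Otherwise $T$ has at least $|S|+1$ inner nodes, so $dts(E)\ge2|S|+3$. Moreover $S\ne\emptyset$, or else $T$ would be a single leaf.

Let $R$ be a smallest DT for $E$ that uses only $S$. Every test of $R$ sends examples both ways, as otherwise it could be removed. So $R$ has at most $2^k$ leaves, which gives the first bound. If $E$ is Boolean, it also follows that no path of $R$ tests a feature twice. Then $R$ has at most $2^t$ leaves, where $t=\min\{k,|S|\}$, and the gap is at most $b_t\le b_k$.

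Finally, $\frac75<\frac53=\sigma_2$ and $b_k<b_{k+1}=\sigma_k$. ∎

### 3.2 For Height

Fix $k\ge1$. The examples of the Boolean CI $A_k$ are the pairs $(a,b)$ with $a\in\{0,1\}^{k-1}$ and $b\in\{0,1\}$, and $(a,b)$ is positive exactly when $b=1$. The features are the $k-1$ bits of $a$ and, for each $c\in\{0,1\}^{k-1}$, a feature $p_c$ that is $1$ on $(c,1)$ and $0$ on all other examples. Let $P_k$ be the set of all $p_c$.

**Lemma 6.** *The CI $A_k$ has exactly one minimal support set, namely $P_k$.*

**Proof.** The feature $p_c$ distinguishes $(c,1)$ from every negative example, so $P_k$ is a support set. No other feature distinguishes $(c,1)$ from $(c,0)$, so every support set contains $P_k$. ∎

**Lemma 7.** $dth(A_k,P_k)\ge2^{k-1}+1$.

**Proof.** In a DT for $A_k$ that uses only $P_k$, consider the path of a negative example. On $P_k$, this example differs from $(c,1)$ only in $p_c$. So the path must test each of the $2^{k-1}$ features $p_c$ before it ends in a leaf. ∎

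**Lemma 8.** $dth(A_k)\le k+1$.

**Proof.** Test the $k-1$ bits of $a$, and then test $p_a$, whose value is $b$. Every path has $k$ tests and one leaf. ∎

**Theorem 9.** *For every $k\ge1$, some Boolean CI with $2^k$ examples has height gap at least $\frac{2^{k-1}+1}{k+1}$, and hence at least $\eta_k$.*

**Proof.** Lemmas 6–8 give the first bound for $A_k$. It remains to check that
$$(2^{k-1}+1)(\log k+2)\ge(k+1)^2.$$
For $k=1,2$ equality holds. For $k=3$ the left side exceeds $5\cdot3.5>16$. For $k\ge4$ it exceeds $2^{k+1}\ge(k+1)^2$. ∎

If height counts arcs instead of nodes, both heights drop by one. The ratio can then only grow, so Theorem 9 holds under either convention.
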